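\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\re}{\operatorname{Re}}
\DeclareMathOperator*{\Res}{Res}

\title[Chiral spectral radius in the Gumbel regime]{\bf Sharp $W_1$ and
Berry-Esseen rates for the spectral radius of chiral non-Hermitian random
matrices throughout the Gumbel regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $(\zeta_i)_{1\le i\le n}$ be the eigenvalues with positive real part of the
complex Gaussian chiral ensemble, where the integer $v\ge0$ and the
non-Hermiticity parameter $\tau\in[0,1)$ may depend on $n$ in any way. We prove
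that some affine normalization of $\max_i|\zeta_i|^2$ converges to the Gumbel
law $\Lambda$ if and only if $n(1-\tau)^3\to\infty$. Under this condition, the
distribution function $F_n$ of an explicit normalization satisfies
$$W_1(F_n,\Lambda)\sim\frac{d_n^2}{2\ell_n},\qquad
\sup_{x\in\RR}|F_n(x)-\Lambda(x)|\sim\frac{d_n^2}{2e\ell_n},$$
with explicit $\ell_n\asymp\log(n(1-\tau)^3)$ and $d_n\asymp\log\ell_n$. The case
$\tau=0$ is a result of Ma and Wang. Under the same condition, the best rate over
all affine normalizations is $1/\ell_n$, with a constant that we identify, and an
explicit corrected law has polynomially small error. The proofs rest on an
extension of Kostlan's representation to $\tau>0$, in which the indices form a
Meixner ensemble.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60G70, 60B20, 60B10.

\section{Introduction}

Take integers $n\ge1$, $v\ge0$ and put $m=n+v$. Let $\mathbf P,\mathbf Q$ be
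$m\times n$ complex matrices whose entries have independent $N(0,1/(4n))$ real
and imaginary parts. For $\tau\in[0,1)$, Osborn's Dirac matrix \cite{Osborn} is
$$\mathcal D=\begin{pmatrix}0&\mathbf M_+\\ \mathbf M_-^*&0\end{pmatrix},\qquad
\mathbf M_\pm=\sqrt{1+\tau}\,\mathbf P\pm\sqrt{1-\tau}\,\mathbf Q.$$
Its nonzero eigenvalues are $\pm\zeta_1,\dots,\pm\zeta_n$, with $\re\zeta_j>0$.
By \cite{Osborn} (see also \cite[(2.3)--(2.4)]{AB}), the density of
$(\zeta_1,\dots,\zeta_n)$ is a constant multiple of
\begin{equation}\label{density}
\prod_{j<k}|\zeta_j^2-\zeta_k^2|^2\prod_{j=1}^n|\zeta_j|^{2(v+1)}
\exp\Big(\frac{2\tau n\re(\zeta_j^2)}{1-\tau^2}\Big)
K_v\Big(\frac{2n|\zeta_j|^2}{1-\tau^2}\Big),
\end{equation}
$K_v$ being the modified Bessel function of the second kind. We study the
distance between the squared spectral radius $\max_j|\zeta_j|^2$, suitably
normalized, and the Gumbel law $\Lambda(x)=e^{-e^{-x}}$.

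The Gumbel limit for the spectral radius of the complex Ginibre ensemble is due to
Rider \cite{Rider}. It was extended to radial Coulomb gases in \cite{CP}, and to
\eqref{density} with $\tau=0$ by Chang, Jiang and Qi \cite{CJQ}. These works use
Kostlan's observation \cite{Kostlan} that, under rotation invariance, the set of
moduli has the law of a set of independent variables.

Exact rates came later. For $\tau=0$ and $s=n(n+v)/(2n+v)$, Ma and Wang \cite{MW}
showed that the normalization of \cite{CJQ} gives a $W_1$ distance asymptotic to
$(\log\log s)^2/(2\log s)$, and a Kolmogorov distance smaller by the factor $e$.
Exact rates are also known for Ginibre ensembles \cite{MM1,HM}, for their
products \cite{MM2}, and for the rightmost eigenvalue of $\mathcal D$ at $\tau=0$
\cite{MM3}. For determinantal Coulomb gases in a fixed radial potential, Ma and
Meng \cite{MM4} obtained the rate $\log\log n/\log n$. All these ensembles are
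rotation invariant or of Ginibre type, and the normalization is prescribed.

For $\tau>0$ rotation invariance fails. The limiting spectrum was found in
\cite{ABK}. For fixed $v$, Akemann and Bender \cite{AB} showed that
$\max_j\re\zeta_j$ has a Gumbel limit if $n(1-\tau)^3\to\infty$, and an
Airy-type limit if $n(1-\tau)^3$ converges; Bender \cite{Bender} had found this
transition for the elliptic Ginibre ensemble. We know of no earlier rate of
convergence for the spectral radius of $\mathcal D$ with $\tau>0$.

From now on $v$ and $\tau$ may depend on $n$ arbitrarily. Set $S=n(1-\tau)^3$ and
$$A=\frac{(\sqrt n+\tau\sqrt m)^2}{1-\tau^2},\qquad
B=\frac{(\sqrt m+\tau\sqrt n)^2}{1-\tau^2}=A+v,$$
$$\sigma^2=\frac{AB}{A+B},\qquad s=\frac{nm}{A+B},\qquad
\eta=\frac{2\tau\sqrt{nm}}{(1-\tau^2)\sigma}.$$
The parameter $\eta$ measures the loss of rotation invariance. With
$J(z)=\frac1\pi\int_0^\pi e^{-z(1-\cos\theta)}d\theta$, define for large $S$
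$$\ell_n=\log\frac{s}{1+\eta},\qquad
d_n=\log\frac{\sqrt{2\pi}\,\ell_n}{\sqrt{1+\eta}\,J(\eta\sqrt{\ell_n})}.$$
The normalized variables are
$$T_n=\frac{\frac{2n}{1-\tau^2}\max_j|\zeta_j|^2-2\sqrt{AB}}{\sqrt{A+B}},\qquad
X_n=\sqrt{\ell_n}\,\big(T_n-\sqrt{\ell_n}\big)+d_n,$$
with distribution functions $G_n$ and $F_n$ respectively. We write $\|\cdot\|_p$
for the norm of $L^p(\RR)$. Thus $W_1(F,G)=\|F-G\|_1$, while $\|F-G\|_\infty$ is
the Kolmogorov distance. Our first result gives both rates.

\begin{thm}\label{main}
Suppose that $n(1-\tau)^3\to\infty$. Then $\ell_n\asymp\log S$,
\begin{equation}\label{dn}
d_n=\log\ell_n+\frac12\log\frac{1+\eta\sqrt{\ell_n}}{1+\eta}+O(1),
\end{equation}
and
$$W_1(F_n,\Lambda)=\frac{d_n^2+O(d_n)}{2\ell_n},\qquad
\sup_{x\in\RR}|F_n(x)-\Lambda(x)|=\frac{d_n^2+O(d_n)}{2e\,\ell_n}.$$
\end{thm}

The factor $d_n^2$ can be removed by changing the norming constants, and nothing
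more can be gained in this way.

\begin{thm}\label{best}
Suppose that $n(1-\tau)^3\to\infty$. For each $1\le p\le\infty$,
$$\lim_{n\to\infty}\ell_n\inf_{a\in\RR,\,b>0}\|G_n(a+b\,\cdot)-\Lambda\|_p=C_p,$$
where
$$C_p:=\min_{c_0,c_1\in\RR}
\Big\|e^{-x-e^{-x}}\Big(\frac{x^2}2+c_1x+c_0\Big)\Big\|_p>0.$$
\end{thm}

Both theorems follow from a much finer approximation. Let $\phi$ and $\Pb$ be the
standard normal density and tail, let $\psi(y)=\int_0^\infty x\phi(y+x)dx$, and
put
$$H_n(t)=\frac{\sqrt s}{\pi}\int_0^\pi\psi\big(t+\eta(1-\cos\theta)\big)d\theta.$$

\begin{thm}\label{poly}
There are absolute constants $C,S_0$ such that, whenever $S=n(1-\tau)^3\ge S_0$,
$$\|G_n-e^{-H_n}\|_1+\|G_n-e^{-H_n}\|_\infty\le C(\log S)^8S^{-1/4}.$$
\end{thm}

Finally, the hypothesis of Theorems \ref{main} and \ref{best} cannot be weakened.

\begin{thm}\label{iff}
There exist $a_n\in\RR$ and $b_n>0$ such that $(\max_j|\zeta_j|^2-a_n)/b_n$
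converges weakly to $\Lambda$ if and only if $n(1-\tau)^3\to\infty$.
\end{thm}

\begin{rmk}
At $\tau=0$ we have $A=n$, $B=n+v$, $\eta=0$ and $d_n=\log(\sqrt{2\pi}\log s)$.
Then $X_n$ is exactly the variable of \cite{MW}, and Theorem \ref{main} contains
both theorems of that paper. More generally, by \eqref{dn} and Lemma \ref{par},
$$\frac{\log n}{(\log\log n)^2}W_1(F_n,\Lambda)\longrightarrow
\begin{cases}
1/2,&\tau\sqrt m\le(\log n)^{-1/2},\\
(5-2\alpha)^2/32,&\tau\sqrt m=(\log n)^{-\alpha},\ 0\le\alpha\le1/2,\\
25/16,&\tau\in(0,1)\text{ fixed},
\end{cases}$$
whatever the behavior of $v$. Theorem \ref{best} makes precise the expectation in
\cite[Remark 1.1]{MW} that only the factor $1/\log s$ is intrinsic. Its
prototype is Hall's theorem on Gaussian maxima \cite{Hall}, from which we take the
idea of an implicitly defined centering; see also \cite{MT}. We do not claim that
the exponents in Theorem \ref{poly} are optimal.
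\end{rmk}

\begin{rmk}
The key step is Lemma \ref{mix}: for $\tau>0$ the moduli are still given by the
independent variables of \cite{CJQ}, but at random indices, which form the Meixner
ensemble of Johansson \cite{Joh}. Expansions of normal matrix partition functions
into discrete ensembles appear in \cite{OS}. Comparing a gap determinant with the
exponential of a trace is standard; see \cite{CESX,MM3}. We control the Meixner
ensemble through the Laplace transform of its one-point function, in the spirit of
\cite{Ledoux}. The contour formula used for this is a case of Okounkov's formula
for Schur measures \cite{Ok}, and we prove it directly.
\end{rmk}

Section 2 contains the lemmas. Theorem \ref{poly} is proved in Section 3,
Theorems \ref{main} and \ref{best} in Section 4, and Theorem \ref{iff} in
Section 5. The proof of Lemma \ref{lap} is postponed to Section 6.

Unless stated otherwise, $c,C>0$ and the constants implied by $O(\cdot)$,
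$\lesssim$ and $\asymp$ are absolute; in particular they do not depend on
$n,v,\tau$. We say that $S$ is large if it exceeds an absolute constant. Since
$n\ge S$, this forces $n$ to be large.

\section{Preliminaries}

We shall use the abbreviations
$$L=\log S,\quad N=\sqrt{\frac s{1+\eta}},\quad R=\sqrt{\frac n{1-\tau}},\quad
h=\frac{\tau\sqrt m}{\sqrt n+\tau\sqrt m},\quad \gamma=\frac\eta s.$$

\begin{lem}\label{par}
We have $n\le A\le B$, $A/2\le\sigma^2\le A$, $\sigma\gtrsim R$ and
$$\sqrt s\asymp n/R,\qquad \eta\asymp hR,\qquad
\gamma\asymp hR^3/n^2=hS^{-1/2}.$$
If $S\ge1$, then $S^{1/4}\lesssim N\lesssim S^{1/2}$.
\end{lem}

\begin{proof}
The first assertions follow from $A\ge n/(1-\tau^2)$, $A+B\asymp m/(1-\tau)$ and
$\sigma\asymp\sqrt A$. Next, $N^2\gtrsim s/R\asymp S^{1/2}$. If $\tau\ge1/2$, then
$h\ge1/3$ and $N^2\le1/\gamma\lesssim S^{1/2}$. If $\tau\le1/2$, then
$N^2\le s\lesssim n\le8S$.
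\end{proof}

Since $1-\cos\theta\asymp\theta^2$ on $[-\pi,\pi]$, for $y\ge0$ we have
\begin{equation}\label{J}
J(y)\asymp(1+y)^{-1/2},\qquad
\int_{-\pi}^{\pi}|\theta|e^{-y(1-\cos\theta)}d\theta\lesssim(1+y)^{-1}.
\end{equation}
Lemma \ref{par} and \eqref{J} already give $\ell_n=2\log N\asymp L$ and
\eqref{dn} for large $S$.

In Lemmas \ref{mix}--\ref{lap} we assume $0<\tau<1$. Put
$z_j=n\zeta_j^2/(1-\tau^2)$. Let $(Y_k)_{k\ge0}$ be independent, $Y_k$ having
density
$$\frac{4r^{2k+v+1}K_v(2r)}{k!\,(k+v)!},\qquad r>0.$$
Equivalently, $Y_k^2$ is distributed as $\Gamma_{k+1}\Gamma'_{k+v+1}$, a product of
independent Gamma variables with the indicated shapes. Let
$$\varpi(k)=\binom{k+v}{k}\tau^{2k}(1-\tau^2)^{v+1},\qquad k\ge0,$$
be the negative binomial law, and let $\Delta$ denote the Vandermonde determinant.

\begin{lem}\label{mix}
Let $(k_1,\dots,k_n)\in\mathbb Z_{\ge0}^n$ be independent of $(Y_k)$, with law
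proportional to $\Delta(k)^2\prod_j\varpi(k_j)$. Then $(|z_1|,\dots,|z_n|)$ has
the law of $(Y_{k_1},\dots,Y_{k_n})$.
\end{lem}

\begin{proof}
The map $\zeta\mapsto\zeta^2$ has Jacobian $4|\zeta|^2$. So by \eqref{density} the
density of $(z_j)$ on $\mathbb C^n$ is proportional to
$|\Delta(z)\prod_je^{\tau z_j}|^2\prod_j|z_j|^vK_v(2|z_j|)$. We have
$$z^ie^{\tau z}=\tau^{-i}\sum_{k\ge0}k(k-1)\cdots(k-i+1)\frac{(\tau z)^k}{k!},$$
and the falling factorial is a monic polynomial of degree $i$ in $k$. By
multilinearity of the determinant,
$$\Delta(z)\prod_je^{\tau z_j}=\tau^{-n(n-1)/2}\sum_{k\in\mathbb Z_{\ge0}^n}
\Delta(k)\prod_j\frac{(\tau z_j)^{k_j}}{k_j!}.$$
Integrate out the arguments of the $z_j$ by Parseval's identity. The moduli $r_j$
then have density proportional to
$$\sum_k\Delta(k)^2\prod_j\frac{\tau^{2k_j}}{k_j!^2}\,r_j^{2k_j+v+1}K_v(2r_j).$$
This is a mixture of product laws with weights proportional to
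$\Delta(k)^2\prod_j\tau^{2k_j}(k_j+v)!/k_j!$. Only distinct $k_j$ contribute, and
the lemma follows.
\end{proof}

Let $P_0=1,P_1,\dots$ be the orthonormal polynomials of $\varpi$. Define
$$\rho(k)=\varpi(k)\sum_{j<n}P_j(k)^2,\qquad x_k=\frac{k-A}{\sigma},$$
$$p_k(t)=\PP\Big(Y_k>\sqrt{AB}\Big(1+\frac t{2\sigma}\Big)\Big),\qquad
\mu(t)=\sum_k\rho(k)p_k(t).$$

\begin{lem}\label{det}
For every real $t$,
\begin{equation}\label{pois}
0\le e^{-\mu(t)}-G_n(t)\le\frac12\sum_k\rho(k)p_k(t)^2,
\end{equation}
\begin{equation}\label{crude}
1-\mu(t)\le G_n(t)\le\sum_k\varpi(k)(1-p_k(t)).
\end{equation}
\end{lem}

\begin{proof}
The event $T_n\le t$ is the event $\max_j|z_j|\le\sqrt{AB}(1+t/(2\sigma))$. By
Lemma \ref{mix} and the Cauchy--Binet formula,
$$G_n(t)=\EE\prod_j(1-p_{k_j}(t))=\det(I-\mathcal G),\qquad
\mathcal G_{ij}=\sum_k\varpi(k)p_k(t)P_i(k)P_j(k),$$
where $0\le i,j<n$. The eigenvalues $\lambda_i$ of $\mathcal G$ lie in $[0,1]$ and
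have sum $\mu(t)$. Bessel's inequality, applied to each row, gives
$\sum_i\lambda_i^2\le\sum_k\rho(k)p_k(t)^2$. Now \eqref{pois} follows from
$$0\le\prod_ie^{-\lambda_i}-\prod_i(1-\lambda_i)
\le\sum_i(e^{-\lambda_i}-1+\lambda_i)\le\frac12\sum_i\lambda_i^2,$$
and \eqref{crude} from
$1-\sum\lambda_i\le\prod(1-\lambda_i)\le1-\max\lambda_i\le1-\mathcal G_{00}$.
\end{proof}

Next we estimate the tails of $Y_k$, uniformly in $v$.

\begin{lem}\label{tail}
The following statements hold.
\begin{itemize}
\item[(1).] For $b,t\ge0$,
$\;p_k(t)\le e^{bx_k+b/\sigma+b^2/2}\,(1+t/(2\sigma))^{-2\sigma b}$.
\item[(2).] If $y>0$ and $x_k\ge-y/4$, then $1-p_k(-y)\le16/y^2$.
\item[(3).] If $0\le t\le2\sigma$ and $x_k\ge3t$, then $p_k(t)\ge c$.
\item[(4).] If $S$ is large and $|t|,|x_k|\le L$, then
$$p_k(t)=\Pb(t-x_k)\big(1+O(L^3n^{-1/2})\big)+O(e^{-L^2}).$$
\end{itemize}
\end{lem}

\begin{proof}
We repeatedly use $1/A+1/B=\sigma^{-2}$ and $k-A=k+v-B=\sigma x_k$.

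(1). We have $(\log\Gamma)'(y)\le\log y\le\log A+(y-A)/A$, and likewise with $B$.
Hence, for $a\ge0$,
$$\log\EE Y_k^{2a}=\log\frac{\Gamma(k+1+a)\Gamma(k+v+1+a)}{\Gamma(k+1)\Gamma(k+v+1)}
\le a\log(AB)+\frac{a(\sigma x_k+1)+a^2/2}{\sigma^2}.$$
Apply Markov's inequality with $a=\sigma b$.

(2). We may assume $y<2\sigma$, since otherwise $p_k(-y)=1$. As $\sigma^2\le A$,
we have $k+1\ge A(1-y/(4\sigma))$. Monotonicity in the shape and Chebyshev's
inequality give
$$\PP\big(\Gamma_{k+1}\le A(1-y/(2\sigma))\big)\le\frac{16\sigma^2}{Ay^2}.$$
The same holds for $\Gamma'_{k+v+1}$ with $B$ in place of $A$. Add the two bounds.

(3). Since $A\le2\sigma^2$, we have
$k(k+v)\ge AB(1+3t/(2\sigma))\ge AB(1+t/(2\sigma))^2$. Moreover
$\inf_{j\ge0}\PP(\Gamma_{j+1}>j)>0$ by the central limit theorem.

(4). Let $Z_1,Z_2$ be the standardizations of the two Gamma variables. Their
shapes exceed $n/2$, and $L\le\log n$. By Chernoff's bound, $(Z_1,Z_2)$ lies
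outside $[-2L,2L]^2$ with probability $O(e^{-L^2})$, as does a standard Gaussian
vector. On this square, Stirling's formula shows that the density of $(Z_1,Z_2)$
is the standard Gaussian density times $1+O(L^3n^{-1/2})$. On the same square,
Taylor's formula gives
$$\sigma\log\frac{\Gamma_{k+1}\Gamma'_{k+v+1}}{AB}
=x_k+\frac{\sigma}{\sqrt A}Z_1+\frac\sigma{\sqrt B}Z_2+O(L^2n^{-1/2}).$$
The squares of the two coefficients add up to $1$, and the threshold to be
exceeded is $2\sigma\log(1+t/(2\sigma))=t+O(L^2n^{-1/2})$. Therefore
$$p_k(t)=\Pb\big(t-x_k+O(L^2n^{-1/2})\big)\big(1+O(L^3n^{-1/2})\big)+O(e^{-L^2}).$$
It remains to use $|(\log\Pb)'(y)|\le1+|y|$.
\end{proof}

All that we need about $\rho$ is contained in its Laplace transform
$$\M(b)=\sum_k\rho(k)e^{bx_k}.$$

\begin{lem}\label{lap}
In both cases below the series converges absolutely for large $n$.
\begin{itemize}
\item[(1).] If $S$ is large, $b\in\mathbb C$, $\re b\ge n^{-1/4}$ and
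$|b|\le S^{1/12}$, then
$$\M(b)=\frac{\sqrt s}b\Big\{J(\eta b)
+O\Big(\big(S^{-1/4}+n^{-1/4}(\re b)^{-1/2}\big)J(\eta\re b)\Big)\Big\}.$$
\item[(2).] If $n\to\infty$ while $S$ stays bounded, then for each fixed $b>0$,
$$\M(b\gamma^{-1/3})\longrightarrow
\M_\infty(b):=\frac{e^{b^3/24}}{\sqrt{2\pi}\,b^{3/2}}.$$
\end{itemize}
\end{lem}

The proof is in Section 6. For large $S$, part (1) and \eqref{J} give
\begin{equation}\label{Msize}
\M(b)\asymp\frac{\sqrt s}{b\sqrt{1+\eta b}}\quad(n^{-1/4}\le b\le S^{1/12}),
\qquad \M(b)\lesssim N\quad(\tfrac12\le b\le S^{1/12}).
\end{equation}
To bound $\nu(y):=\sum_{x_k\ge y}\rho(k)$ from below, split $\M(2b)$ at $x_k=y$
and apply the Cauchy--Schwarz inequality. For $b>0$ and $y\in\RR$ this gives
\begin{equation}\label{count}
\M(2b)\le e^{by}\M(b)+\sqrt{\nu(y)\M(4b)}.
\end{equation}

The last lemma describes $H_n$, which is continuous and strictly decreasing from
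$\infty$ to $0$. Here $\tau=0$ is allowed. Put $Q=-\log H_n$ and
$U_0(t)=t^{-2}J(\eta t)$.

\begin{lem}\label{H}
For $t\le1$ we have $H_n(t)\gtrsim N(1+|t|)$. For $t\ge1$,
$$H_n(t)=\sqrt s\,\phi(t)U_0(t)e^{O(t^{-2})},\qquad(\log U_0)'(t)=O(1/t),$$
$$t\le Q'(t)\le t+C/t,\qquad Q''(t)=1+O(t^{-2}).$$
In particular $Nt^{-5/2}e^{-t^2/2}\lesssim H_n(t)\lesssim Ne^{-t^2/2}$ for
$t\ge1$.
\end{lem}

\begin{proof}
Restricting the integral to $\theta\le(1+\eta)^{-1/2}$ gives
$H_n(t)\ge N\psi(t+1)/\pi$. Since $\psi$ is positive and decreasing, and
$\psi(y)\ge-y$, this proves the first claim.

Let $\lambda$ be the image of the measure $\pi^{-1}x\,dx\,d\theta$ on
$(0,\infty)\times(0,\pi)$ under $y=x+\eta(1-\cos\theta)$. Then
$H_n=\sqrt s\,\phi\,U$, where
$$U(t)=\int e^{-ty-y^2/2}\lambda(dy),\qquad\text{while}\qquad
U_0(t)=\int e^{-ty}\lambda(dy).$$
By \eqref{J}, $U_0(t/2)\lesssim U_0(t)$. Hence
$\int y^je^{-ty}\lambda(dy)\lesssim t^{-j}U_0(t)$ for $j=1,2$. Jensen's inequality
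gives $e^{-C/t^2}U_0\le U\le U_0$. For $t\ge1$ it follows that
$0\le-U'/U\lesssim1/t$ and $0\le U''/U\lesssim t^{-2}$. These bounds and
\eqref{J} yield the remaining claims.
\end{proof}

\section{Proof of Theorem \ref{poly}}

For fixed $n$ and $v$, both $G_n(t)$ and $H_n(t)$ are continuous in $\tau$ at $0$.
By Fatou's lemma it therefore suffices to treat $\tau>0$. Let $S$ be large. As in
\cite{MW}, we cut the line into three pieces:
$$\|G_n-e^{-H_n}\|_1=\Big(\int_{-\infty}^1+\int_1^L+\int_L^\infty\Big)
|G_n-e^{-H_n}|\,dt=:{\rm I}+{\rm II}+{\rm III}.$$
The pointwise bounds found on each piece will also control the supremum. We begin
with the middle piece.

\subsection{Estimate on II}
Let $1\le t\le L$. Lemma \ref{tail}(1) with $b=t$, and the Gaussian Chernoff
bound, give for all $k$
\begin{equation}\label{chern}
p_k(t)+\Pb(t-x_k)\lesssim e^{tx_k-t^2/2}.
\end{equation}
Set $\mu_0(t)=\sum_k\rho(k)\Pb(t-x_k)$. By \eqref{chern} and \eqref{Msize},
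$\mu_0(t)\lesssim Ne^{-t^2/2}$. The terms with $|x_k|>L$ contribute to $\mu(t)$
and to $\mu_0(t)$ at most
$$Ce^{-t^2/2}\big(e^{-L}\M(t+1)+e^{-L/2}\M(t-\tfrac12)\big)
\lesssim S^{-1/2}Ne^{-t^2/2}.$$
To the other terms we apply Lemma \ref{tail}(4). Their total $\rho$-mass is at
most $e^L\M(1)\lesssim e^LN$, and $L^3n^{-1/2}\lesssim S^{-1/4}$. Consequently
\begin{equation}\label{mumu}
|\mu(t)-\mu_0(t)|\lesssim S^{-1/4}Ne^{-t^2/2}.
\end{equation}

For $\re b>0$ we have $\int e^{by}\Pb(y)dy=e^{b^2/2}/b$ and
$\int e^{by}\psi(y)dy=e^{b^2/2}/b^2$. Fourier inversion on the line $b=t+iy$ and
Fubini's theorem give
$$\mu_0(t)-H_n(t)=\frac{e^{-t^2/2}}{2\pi}\int_\RR e^{-y^2/2}
\Big(\M(b)-\frac{\sqrt s}bJ(\eta b)\Big)\frac{dy}b.$$
For $|y|\le L$ the bracket is $O(S^{-1/4}N)$ by Lemma \ref{lap}(1). For all $y$ it
is $O(N)$, because $|\M(b)|\le\M(t)$ and $|J(\eta b)|\le J(\eta t)$. Thus
$|\mu_0(t)-H_n(t)|\lesssim S^{-1/4}Ne^{-t^2/2}$. With \eqref{mumu} and
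Lemma \ref{H} we obtain
\begin{equation}\label{muH}
\mu(t)=H_n(t)\big(1+O(L^{5/2}S^{-1/4})\big).
\end{equation}
Also, by \eqref{chern}, \eqref{Msize} and Lemmas \ref{par} and \ref{H},
$$\sum_k\rho(k)p_k(t)^2\lesssim e^{-t^2}\M(2t)\lesssim Ne^{-t^2}
\lesssim L^5S^{-1/4}H_n(t)^2.$$
If $H_n(t)\le L$, then \eqref{pois} gives
$|G_n(t)-e^{-H_n(t)}|\lesssim L^7S^{-1/4}$. If $H_n(t)>L$, then \eqref{pois} and
\eqref{muH} show that $G_n(t)$ and $e^{-H_n(t)}$ are both at most
$e^{-L/2}=S^{-1/2}$. So the bound $CL^7S^{-1/4}$ holds on all of $[1,L]$, and
${\rm II}\lesssim L^8S^{-1/4}$.

\subsection{Estimate on I}
For $t\le1$, Lemma \ref{H} gives $e^{-H_n(t)}\le e^{-cN(1+|t|)}$. It remains to
bound $G_n$.

Let $n^{-1/4}\le b\le1$. By \eqref{Msize}, the numbers $\M(b),\M(2b),\M(4b)$ are
comparable to each other and at least $cN/b$. Hence \eqref{count} yields an
absolute $K\ge2$ such that $\nu(-K/b)\gtrsim N/b$. With $y=4K/b$,
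Lemma \ref{tail}(2) gives
$$\mu(-y)\ge\tfrac34\,\nu(-y/4)\gtrsim Ny,\qquad 4K\le y\le4Kn^{1/4}.$$
In addition $\mu(t)\ge\mu(1)\gtrsim N$ for $t\le1$, by \eqref{muH}. So
\eqref{pois} implies
\begin{equation}\label{left1}
G_n(t)\le e^{-cN(1+|t|)},\qquad-n^{1/4}\le t\le1.
\end{equation}

Since $v$ is unrestricted, we need one more bound for the far tail. The law
$\varpi$ has mean $\bar k=(v+1)\tau^2/(1-\tau^2)$ and variance
$\bar k/(1-\tau^2)\le AR^2$, and
$$0\le A-\bar k=\frac{n+2\tau\sqrt{nm}+\tau^2(n-1)}{1-\tau^2}\le2R\sqrt A.$$
Thus $\sum_k\varpi(k)x_k^2\lesssim R^2\le n^2$. By \eqref{crude} and
Lemma \ref{tail}(2), for $y>0$,
\begin{equation}\label{left2}
G_n(-y)\le\frac{16}{y^2}+\sum_{x_k<-y/4}\varpi(k)\lesssim\frac{n^2}{y^2}.
\end{equation}
Use \eqref{left1} on $[-n^{1/4},1]$, monotonicity on $[-n^3,-n^{1/4}]$, and
\eqref{left2} on $(-\infty,-n^3]$. This gives
$${\rm I}\lesssim e^{-cN}+n^3e^{-cn^{1/4}}+n^{-1}\lesssim S^{-1}.$$
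The supremum over $t\le1$ is at most $e^{-cN}$.

\subsection{Estimate on III}
For $t\ge L$, \eqref{crude} and Lemma \ref{tail}(1) with $b=1$ give
$$1-G_n(t)\le\mu(t)\lesssim N(1+t/(2\sigma))^{-2\sigma},$$
while $1-e^{-H_n(t)}\le H_n(t)\lesssim Ne^{-t^2/2}$. Since $L^2\lesssim\sigma$,
the integrals and the suprema of these bounds over $[L,\infty)$ are
$O(Ne^{-L})=O(S^{-1/2})$. This completes the proof of Theorem \ref{poly}. \qed

\section{Proof of Theorems \ref{main} and \ref{best}}

In this section $S\to\infty$. Define $t_n$ by $H_n(t_n)=1$, and put $q_n=Q'(t_n)$
and $\varepsilon=t_n^{-2}$. By Lemma \ref{H}, $t_n^2\sim\ell_n\asymp L$ and
$t_n\le q_n\le t_n+C/t_n$. Every affine normalization of $T_n$ has a distribution
function of the form
$$F_{\alpha_0,\alpha_1}(x)=G_n\Big(t_n+\frac{x+\alpha_0+\alpha_1x}{q_n}\Big),
\qquad\alpha_0\in\RR,\ \alpha_1>-1.$$

\begin{lem}\label{exp}
Uniformly for $|\alpha_0|\le1$, $|\alpha_1|\le1/2$ and $1\le p\le\infty$,
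$$\Big\|F_{\alpha_0,\alpha_1}(x)-\Lambda(x)
-\Lambda'(x)\Big(\alpha_0+\alpha_1x+\frac{\varepsilon x^2}2\Big)\Big\|_p
\lesssim\alpha_0^2+\alpha_1^2+\varepsilon^2.$$
\end{lem}

\begin{proof}
By interpolation it is enough to take $p=1$ and $p=\infty$. We use
$|\Lambda'(x)|+|\Lambda''(x)|\lesssim e^{-|x|}$.

First let $\alpha_0=\alpha_1=0$ and write $t=t_n+x/q_n$. By Theorem \ref{poly},
replacing $G_n(t)$ by $e^{-H_n(t)}=\Lambda(Q(t))$ costs
$O(q_nL^8S^{-1/4})=O(\varepsilon^2)$. For $|x|\le t_n$, Lemma \ref{H} gives
$Q(t)=x+\varepsilon x^2/2+O(\varepsilon^2x^2)$, and $\varepsilon x^2\le1$. Hence
$$\Lambda(Q(t))=\Lambda(x)+\tfrac12\varepsilon x^2\Lambda'(x)
+O\big(\varepsilon^2(1+x^4)e^{-|x|}\big).$$
For $|x|>t_n$ we use $Q'(t)\ge t$ on $[1,\infty)$. If $x>t_n$, then
$Q(t)\ge x/2$. If $x<-t_n$ and $t\ge1$, then $Q(t)\le-(t_n^2-t^2)/2\le x/3$. If
$t<1$, then $e^{-H_n(t)}\le e^{-cN(1+|t|)}$. So the region $|x|>t_n$ contributes
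$O(e^{-ct_n}+q_ne^{-cN})=O(\varepsilon^2)$. This settles the case
$\alpha_0=\alpha_1=0$.

In general, substitute $x+\alpha_0+\alpha_1x$ for $x$. This at most doubles the
norm of the remainder. By Taylor's formula, it changes
$\Lambda(x)+\frac12\varepsilon x^2\Lambda'(x)$ by
$$\Lambda'(x)(\alpha_0+\alpha_1x)
+O\big((\alpha_0^2+\alpha_1^2+\varepsilon^2)(1+|x|^3)e^{-|x|/2}\big).\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{main}}
The estimates on $\ell_n$ and $d_n$ were obtained after \eqref{J}; in particular
$d_n\asymp\log\ell_n$. Put $a=\sqrt{\ell_n}-d_n/\sqrt{\ell_n}$, so that
$F_n(x)=G_n(a+x/\sqrt{\ell_n})$. By the definitions of $\ell_n$ and $d_n$,
$$\sqrt s\,\phi(a)\,U_0(\sqrt{\ell_n})=e^{-d_n^2/(2\ell_n)}.$$
Lemma \ref{H} gives $U_0(a)=U_0(\sqrt{\ell_n})e^{O(d_n/\ell_n)}$, and then
$$Q(a)=\frac{d_n^2}{2\ell_n}+O\Big(\frac{d_n}{\ell_n}\Big).$$
Since $Q(t_n)=0$ and $Q'(t)\ge t$, we get $|a-t_n|\lesssim d_n^2\ell_n^{-3/2}$.
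Therefore $F_n=F_{\alpha_0,\alpha_1}$ with
$$\alpha_0=q_n(a-t_n)=Q(a)+O\big((a-t_n)^2\big),\qquad
\alpha_1=\frac{q_n}{\sqrt{\ell_n}}-1=O\Big(\frac{d_n}{\ell_n}\Big).$$
Lemma \ref{exp} now yields
$$\Big\|F_n-\Lambda-\frac{d_n^2}{2\ell_n}\Lambda'\Big\|_p
\lesssim\frac{d_n}{\ell_n}.$$
As $\|\Lambda'\|_1=1$ and $\|\Lambda'\|_\infty=1/e$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{best}}
The functions $\Lambda'$, $x\Lambda'$ and $x^2\Lambda'$ are linearly independent.
Hence the minimum defining $C_p$ is attained and positive, and
\begin{equation}\label{norm}
\big\|\Lambda'(x)(\alpha_0+\alpha_1x+\varepsilon x^2/2)\big\|_p
\ge c(p)\,(|\alpha_0|+|\alpha_1|+\varepsilon)
\end{equation}
for some $c(p)>0$. Take $\alpha_i=\varepsilon c_i$, with $(c_0,c_1)$ a minimizer.
By Lemma \ref{exp}, the infimum in the theorem is at most
$C_p\varepsilon+O(\varepsilon^2)$.

Conversely, for each $n$ choose $(\alpha_0,\alpha_1)$ attaining the infimum up to
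$\varepsilon^2$. Then $F_{\alpha_0,\alpha_1}-\Lambda\to0$ in $L^p$, and hence
pointwise, by monotonicity and the continuity of $\Lambda$. Also
$F_{0,0}\to\Lambda$ uniformly. Thus $\Lambda(x+\alpha_0+\alpha_1x)\to\Lambda(x)$
for every $x$, which forces $\alpha_0,\alpha_1\to0$. By \eqref{norm}, the error in
Lemma \ref{exp} is then negligible compared with the main term. So
$$\|F_{\alpha_0,\alpha_1}-\Lambda\|_p
=(1+o(1))\big\|\Lambda'(x)(\alpha_0+\alpha_1x+\varepsilon x^2/2)\big\|_p
\ge(1+o(1))C_p\varepsilon.$$
Since $\varepsilon\sim1/\ell_n$, the proof is complete. \qed

\section{Proof of Theorem \ref{iff}}

Sufficiency is part of Theorem \ref{main}. For necessity, pass to a subsequence
along which $S$ is bounded; in this section constants may depend on the bound. Then
$\tau\to1$, so $h\ge1/3$ eventually. By Lemma \ref{par}, the scale
$\omega=\gamma^{1/3}$ satisfies $\omega\gtrsim1$ and
$\omega/\sigma\lesssim n^{-2/3}$. We prove three bounds for $T_n/\omega$.

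First fix $b,t>0$. Apply Lemma \ref{tail}(1) with $b/\omega$ and $\omega t$. With
\eqref{crude} and Lemma \ref{lap}(2), this gives
\begin{equation}\label{n1}
\limsup_n\PP(T_n>\omega t)\le C(b)\,e^{-bt},
\end{equation}
where $C(b)$ does not depend on $t$.

Second, fix $t>0$ and choose $b$ so large that
$\M_\infty(2b)>e^{3bt}\M_\infty(b)$. Then \eqref{count}, applied with $b/\omega$
and $y=3\omega t$, gives $\liminf_n\nu(3\omega t)>0$. By Lemma \ref{tail}(3) and
\eqref{pois},
\begin{equation}\label{n2}
\liminf_n\PP(T_n>\omega t)>0.
\end{equation}

Third, fix $0<b\le1$. We have
$\M_\infty(2b)\ge2^{-3/2}\M_\infty(b)\ge2e^{-2}\M_\infty(b)$. So \eqref{count},
applied with $b/\omega$ and $y=-2\omega/b$, gives
$$\liminf_n\nu(-2\omega/b)\ge\frac{\M_\infty(2b)^2}{4\M_\infty(4b)}\ge cb^{-3/2}.$$
For small $b$, Lemma \ref{tail}(2) and \eqref{pois} then yield
\begin{equation}\label{n3}
\limsup_n\PP(T_n\le-8\omega/b)\le e^{-cb^{-3/2}}.
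\end{equation}

By \eqref{n1} and \eqref{n3}, the sequence $T_n/\omega$ is tight. Let $Z$ be a
subsequential limit. By \eqref{n2}, $Z$ is unbounded above, hence nondegenerate.
By \eqref{n1}, its right tail decays faster than every exponential.

The convergence of types theorem \cite[Theorem 1.2.3]{LLR} states that two
nondegenerate limits of increasing affine normalizations of one sequence differ by
an increasing affine map. So if $a_n,b_n$ as in the theorem existed, $Z$ would be
an increasing affine image of a Gumbel variable. Such a variable has an exponential
right tail, which is a contradiction. \qed

\section{Proof of Lemma \ref{lap}}

\subsection{An exact formula}
Put
$$\xi(w)=\frac{w-\tau}{1-\tau w},\qquad f(w)=\frac{(w-\tau)^n}{(1-\tau w)^m}.$$
Let $f_j(k)$ be the coefficient of $w^k$ in $\xi(w)^j(1-\tau w)^{-v-1}$, and let
$$g_j(k)=(1-\tau^2)\Res_{w=\tau}\frac{w^k(1-\tau w)^{j+v}}{(w-\tau)^{j+1}}.$$
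Expanding $(w-\tau)^j$ in powers of $1-\tau w$ shows that $f_j(k)$ is
$\tau^k\binom{k+v}k$ times a polynomial in $k$ of degree at most $j$. By Leibniz'
rule, $g_j(k)$ is $\tau^k$ times a polynomial of degree at most $j$. Sum under the
integral over a small circle around $\tau$, and use
$\xi'(w)=(1-\tau^2)(1-\tau w)^{-2}$. This gives
$$\sum_kf_i(k)g_j(k)=\Res_{w=\tau}\xi(w)^{i-j-1}\xi'(w)=\delta_{ij}.$$
Up to a constant factor, the two families of polynomials with $j<n$ are thus dual
bases, in $L^2(\varpi)$, of the polynomials of degree less than $n$. All pairs of
dual bases give the same reproducing kernel, so $\rho(k)=\sum_{j<n}f_j(k)g_j(k)$.
For $|y|<\tau^{-2}$ it follows that
$$\sum_k\rho(k)y^k=\Res_{w=\tau}
\frac{(1-\tau^2)(1-\tau w)^v}{(1-\tau yw)^{v+1}(w-\tau)}
\sum_{j<n}\Big(\frac{\xi(yw)}{\xi(w)}\Big)^j.$$
Evaluate the geometric sum by means of
$$\frac{\xi(yw)}{\xi(w)}-1=\frac{(1-\tau^2)(y-1)w}{(1-\tau yw)(w-\tau)},$$
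and drop the term which is holomorphic at $\tau$. We find that
$(y-1)\sum_k\rho(k)y^k$ is the residue of $f(yw)/(wf(w))$ at $\tau$. Taking
$y=e^u$ and rescaling $w$,
\begin{equation}\label{exact}
(e^u-1)\sum_k\rho(k)e^{uk}
=\Res_{w=\tau e^{u/2}}\frac{f(e^{u/2}w)}{w\,f(e^{-u/2}w)},
\qquad\re u<\log\tau^{-2}.
\end{equation}

\subsection{The contour}
Let $\beta=\sqrt{n/m}$ and use the coordinate $\vartheta$ given by
$\xi(w)=\beta e^{i\vartheta}$. Note that $h=\tau/(\beta+\tau)$. Set
$h'=\tau\beta/(1+\tau\beta)\le h$ and
$$\kappa=\frac{1-\tau^2}{(1+\tau/\beta)(1+\tau\beta)}=\frac{\sqrt s}\sigma,\qquad
V(\vartheta)=(1-h+he^{-i\vartheta})(1-h'+h'e^{i\vartheta}).$$
From $w=(\xi+\tau)/(1+\tau\xi)$ one computes
\begin{equation}\label{D}
D:=w\frac d{dw}=\frac{(\xi+\tau)(1+\tau\xi)}{1-\tau^2}\frac d{d\xi}
=-\frac{iV(\vartheta)}\kappa\frac d{d\vartheta},
\end{equation}
\begin{equation}\label{g}
g(w):=\frac{wf'(w)}{f(w)}=\frac{n+m\tau^2+\tau(n/\xi+m\xi)}{1-\tau^2}
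=A-\sigma\eta(1-\cos\vartheta).
\end{equation}
Choose $\delta\in\{n^{-2},3n^{-2}\}$ with
$|\log(\beta e^{-\delta}/\tau)|\ge n^{-2}$. Let $\mathcal C$ be the circle in the
$w$-plane given by $\vartheta=\theta+i\delta$, $-\pi\le\theta\le\pi$. It lies in
the unit disc, encloses $\tau$ and avoids $0$. Let $\chi=1$ if it encloses $0$,
that is, if $\tau<\beta e^{-\delta}$, and let $\chi=0$ otherwise.

On the strip $|\operatorname{Im}\vartheta|\le1$, the function $V$ and its first
two derivatives are bounded by absolute constants. By \eqref{D}, there is an
absolute $c_*\in(0,1)$ with the following property. For $w\in\mathcal C$ and
complex $|r|\le c_*\kappa$, the coordinate $\vartheta$ of $e^rw$ stays within
$1/2$ of that of $w$. In particular $e^rw\notin\{\tau,1/\tau\}$.

Let $u=b/\sigma$ with $0<|b|\le c_*\sqrt s$, that is, $|u|\le c_*\kappa$. Then
\eqref{exact} applies, since $\kappa\le1-\tau^2<\log\tau^{-2}$. As $u$ moves away
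from $0$, the poles $\tau e^{u/2}$ and $e^{-u/2}/\tau$ never meet $\mathcal C$, so
the first is inside and the second outside. The residue at $0$ equals $1$. Finally
$dw/w=i\kappa\,d\vartheta/V$. Hence
\begin{equation}\label{int}
\M(b)=\frac{\kappa}{e^u-1}\Big\{\frac1{2\pi}\int_{-\pi}^\pi
\frac{e^{E(\theta)}\,d\theta}{V(\theta+i\delta)}-\frac\chi\kappa e^{-uA}\Big\},
\end{equation}
where $E(\theta)=\int_{-u/2}^{u/2}(g(e^rw)-A)\,dr$. The prefactor equals
$\sqrt s\,b^{-1}(1+O(|b|/\sqrt s))$.

By \eqref{D} and \eqref{g}, $D^2g=\sigma\eta\kappa^{-2}V\,(V\sin\vartheta)'$, and
$V\,(V\sin\vartheta)'$ equals $1$ at $\vartheta=0$. Also
$D^3g=O(\sigma\eta\kappa^{-3})$ on the strip. Expand $g(e^rw)$ to second order in
$r$; the linear term integrates to zero. Since
$u^3\sigma\eta\kappa^{-2}=\gamma b^3$, we get
\begin{equation}\label{E}
E(\theta)=-b\eta(1-\cos\theta)
+\frac{\gamma b^3}{24}\Big(1+O\Big(|\theta|+\delta+\frac{|b|}{\sqrt s}\Big)\Big)
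+O(n^{-1}).
\end{equation}
The last error comes from replacing $\cos(\theta+i\delta)$ by $\cos\theta$, as
$|b|\eta\lesssim\sqrt s\,R\lesssim n$.

\subsection{Asymptotics}
Assume in addition that $\re b\ge n^{1/4}/R$ and $\gamma|b|^3\le K$; constants may
depend on $K$. Then $|e^{E(\theta)}|\lesssim e^{-\eta\re b\,(1-\cos\theta)}$, and
$J(\eta\re b)\gtrsim n^{-1/2}$ by \eqref{J}. We remove $\chi$ and $V$ from
\eqref{int}.

If $\chi=1$, then $\kappa\ge(1-\tau^2)/4\gtrsim n^{-2}$. As $A/\sigma\gtrsim R$,
the last term in the braces is $O(n^2e^{-cn^{1/4}})$.

If $h|\theta|>1/2$, then $h>1/(2\pi)$ and $|\theta|>1/2$, so
$\eta(1-\cos\theta)\gtrsim R$. On $\mathcal C$, the choice of $\delta$ gives
$$|V|=\frac{|1+\tau/\xi|}{1+\tau/\beta}\cdot\frac{|1+\tau\xi|}{1+\tau\beta}
\ge\frac{\big|1-\tau/|\xi|\big|}{1+\tau/|\xi|}\cdot\frac{1-e^{-\delta}}2
\gtrsim n^{-4}.$$
Replacing $V$ by $1$ on this range therefore costs $O(n^4e^{-cn^{1/4}})$.

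If $h|\theta|\le1/2$, each factor of $V$ is within $h|\theta|+2\delta$ of $1$. So
$1/V=1+O(h|\theta|+\delta)$. By \eqref{J} and $\eta\asymp hR$, the term $h|\theta|$
contributes at most
$$\frac{Ch}{1+\eta\re b}\lesssim(R\re b)^{-1/2}J(\eta\re b).$$
Altogether, the expression in braces in \eqref{int} equals
\begin{equation}\label{final}
\frac1{2\pi}\int_{-\pi}^\pi e^{E(\theta)}d\theta
+O\Big(\big(n^{-1}+(R\re b)^{-1/2}\big)J(\eta\re b)\Big).
\end{equation}

In case (1) we have $R\ge\sqrt n$, $\gamma|b|^3\lesssim S^{-1/4}$ and
$|b|/\sqrt s\lesssim S^{-5/12}$, the last because $s\gtrsim S$. So the assumptions
above hold with an absolute $K$, and
$E(\theta)=-b\eta(1-\cos\theta)+O(S^{-1/4})$. Now \eqref{int} and \eqref{final}
give (1).

In case (2), apply the above to $\tilde b=b\gamma^{-1/3}$, with constants
depending on $b$. Since $h\ge1/3$ for large $n$, Lemma \ref{par} gives
$$R\tilde b\asymp\eta\tilde b\asymp n^{2/3},\qquad
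\tilde b/\sqrt s\asymp n^{-1/3},\qquad\gamma\tilde b^3=b^3.$$
By \eqref{E} and \eqref{J}, the quantity \eqref{final} is
$(1+o(1))e^{b^3/24}J(\eta\tilde b)$. Since $J(y)\sim(2\pi y)^{-1/2}$ as
$y\to\infty$, we conclude that
$$\M(\tilde b)\sim\frac{\sqrt s\,e^{b^3/24}}{\sqrt{2\pi\eta}\;\tilde b^{3/2}}
=\M_\infty(b).$$
This proves Lemma \ref{lap}. \qed

\end{document}
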